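\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{The Exact Approximation Ratio of the \\ Random Chinese Postman Tour for Network Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Gal's search game, a \emph{Hider} chooses a point of a finite connected network, and a \emph{Searcher} walks at unit speed from a given root until she finds him. The payoff is the time this takes. A \emph{Random Chinese Postman Tour} (\emph{RCPT}) follows a shortest tour of the network in a direction chosen by a fair coin. T.~Lidbetter proved that its worst case expected search time is at most $4/3$ times the value of the game. We show that $4/3$ can be replaced by $3/(3-\ln 2) \approx 1.3005$ on every network, and by no smaller constant. The worst case is approached by long chains in which consecutive nodes are joined by three parallel arcs. For the upper bound we construct a Hider strategy from a packing of odd cuts dual to the Chinese Postman Problem.
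\end{abstract}
{\bf Keywords:} search games; networks; Chinese Postman Tour; approximation ratio; odd cuts

\section{Introduction}
\label{sec:intro}

Gal \cite{Gal79}, following a suggestion of Isaacs \cite{Isaacs}, introduced a zero-sum game in which a {\em Hider} picks a point of a network and stays there, while a {\em Searcher} sets out from a known {\em root} at unit speed to look for him. The Searcher wants the expected time of discovery to be small and the Hider wants it to be large. The value $V$ of the game is the best guarantee that a randomized search plan can offer when nothing is known about where the target is.

One plan is available on every network. The Searcher computes a {\em Chinese Postman Tour} ({\em CPT}), which is a shortest closed walk covering the network, and tosses a coin to decide in which direction to follow it. This is the {\em Random Chinese Postman Tour} ({\em RCPT}). It can be found in polynomial time \cite{EJ}, and if the tour has length $\bar\mu$, it reaches each point in expected time at most $\bar\mu/2$. Building on \cite{Gal79} and on work of Reijnierse and Potters \cite{RP}, Gal \cite{Gal00} proved that the RCPT is optimal exactly on the {\em weakly Eulerian} networks, those whose components are Eulerian once all bridges are deleted.

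Lidbetter \cite{Lidbetter} asked how far from optimal the RCPT can be on other networks, and proved that its {\em approximation ratio} is at most $4/3$. He also observed that the ratio is $6/(4+\ln 2) \approx 1.278$ on the network of three equal parallel arcs, for which the game was solved by Pavlovi\'c \cite{Pavlovic}. To our knowledge neither bound has since been improved, and $4/3$ has remained the best guarantee for any polynomial time strategy on general networks.

In this paper we close the gap: the worst case ratio of the RCPT is exactly
\[
\frac{3}{3-\ln 2} = 1.30047\ldots.
\]
In particular, the three arc network is not the worst case. In Section~\ref{sec:main} we state the theorem and show that the constant is approached by placing many three arc networks in series. Our Searcher strategy for these chains borrows from the three arc solution (see \cite{Pavlovic,AG}) the idea of doubling back a random distance from the far node.

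Most of the work lies in showing that no network is worse, which we do in Section~\ref{sec:hider}. The proof in \cite{Lidbetter} bounds $V$ and $\bar\mu$ separately, in terms of the lengths of the bridges and of the other arcs, using node identification \cite{Alpern11} for the first and a theorem of Bermond, Jackson and Jaeger \cite{BJJ} for the second. We instead derive the Hider's strategy from the certificate that the CPT is shortest, namely the packing of odd cuts of Edmonds and Johnson \cite{EJ}. The packing maps the network onto a tree. On the part of the tree formed by cuts of three arcs, we use a density which increases away from the root and gives the sharp constant. Like Gal's Equal Branch Density distribution (see \cite{Gal79,AG}), it has the same average on all branches at a node. The rest of the network causes an error, which we cancel by mixing in a second, essentially uniform, strategy.

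General accounts of search games are given by Alpern and Gal \cite{AG}. Among related problems, Alpern \cite{Alpern17} studies a Searcher who may turn only at nodes, Alpern and Lidbetter \cite{AL} give approximate solutions for expanding search, and Garrec and Scarsini \cite{GS} allow arcs to be unavailable at random times. Van Ee and Sitters \cite{vES} consider the complexity and approximability of minimizing the average arrival time, which corresponds to a Hider known to be uniformly distributed.

\section{Preliminaries}
\label{sec:prelim}

A network $Q$ is a finite connected multigraph with at least one arc, whose arcs are regarded as intervals of positive length. Loops are allowed, and one node $O$ is the root. We write $\mu$ for the length measure and $\bar\mu$ for the length of a CPT. A {\em search strategy} is a path $S$ in $Q$ with $S(0)=O$ and speed at most $1$; it may turn around inside an arc. The first time it reaches a point $H$ is denoted $T(S,H)$. The value of the game is
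\[
V=V(Q)=\inf_s \sup_{H \in Q} T(s,H),
\]
where $s$ ranges over mixed search strategies and $T(s,H)$ is the expected search time (see \cite{AG}). Let $T_{RCPT}$ be $\sup_H T(s,H)$ when $s$ is a RCPT. A tour and its reverse reach any point at times summing to at most $\bar\mu$, with equality for points visited only once. Hence $T_{RCPT} \le \bar\mu/2$. The result we improve is the following.

\begin{thm}[Lidbetter \cite{Lidbetter}]
On every network, $T_{RCPT} \le (4/3)V$.
\end{thm}

For a set $W$ of nodes, let $\delta(W)$ be the set of arcs with exactly one end in $W$, and call $W$ {\em odd} if $|\delta(W)|$ is odd. Equivalently, $W$ contains an odd number of nodes of odd degree. A family of sets is {\em laminar} if any two members are disjoint or nested. We use the duality theorem for the Chinese Postman Problem in its standard uncrossed form (see also \cite[Chapter 29]{Schrijver}).

\begin{thm}[Edmonds and Johnson \cite{EJ}]
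\label{thm:EJ}
There are a laminar family $\mathcal L$ of odd sets, none containing $O$, and numbers $\lambda_W>0$ for $W \in \mathcal L$, such that
\[
\sum_{W \in \mathcal L:\, a \in \delta(W)} \lambda_W \le \mu(a) \ \text{ for each arc } a, \qquad \bar\mu = \mu(Q)+\sum_{W \in \mathcal L}\lambda_W .
\]
\end{thm}

It is convenient not to normalize Hider strategies. For a finite nonzero measure $\sigma$ on $Q$, put $T(S,\sigma)=\int T(S,H)\,d\sigma(H)$. Call $S$ {\em regular} if it is a closed unit speed walk that covers $Q$ and consists of finitely many monotone pieces along arcs.

\begin{lemma}
\label{lem:regular}
If $T(S,\sigma) \ge A\,\sigma(Q)$ for every regular $S$, then $V \ge A$.
\end{lemma}

\begin{proof}
It suffices to extend the inequality to every $S$ with $T(S,\sigma)<\infty$. Follow $S$ until time $t$, return to $O$ and perform a CPT. This increases the payoff by at most $2\bar\mu\,\sigma\{H:T(S,H)>t\}$, which tends to $0$ as $t \to \infty$. Now divide time into intervals of length at most $\tau$, where $\tau$ is smaller than every arc length. The image of each interval is a finite tree. Replace that part of the path by a shortest walk with the same endpoints and the same image. The result is regular, and it finds each point at most $\tau$ later. Let $\tau \to 0$.
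\end{proof}

\section{The exact ratio in Gal's game}
\label{sec:main}

Throughout the paper we write
\[
c=\frac{3-\ln 2}{6}=0.384475\ldots.
\]
Our main result is as follows.

\begin{thm}
\label{thm:main}
Every network satisfies $V \ge c\bar\mu$, and consequently
\[
T_{RCPT} \le \frac{3}{3-\ln 2}\,V .
\]
Both constants are best possible.
\end{thm}

We deal with the last assertion first. Let $Q_n$ be the chain of $n+1$ nodes, from $O$ to a last node $O'$, in which consecutive nodes are joined by three arcs of length $1/n$.

\begin{proposition}
\label{prop:chain}
On $Q_n$ we have $\bar\mu=4$, $T_{RCPT}=2$ and $V \le 4c+4/(3n)$.
\end{proposition}

\begin{proof}
The total length is $3$ and the only nodes of odd degree are $O$ and $O'$, at distance $1$. So $\bar\mu=4$. A tour of length $4<6$ visits some points only once, so $T_{RCPT}=2$.

Choose $y \in [0,1]$ at random, with an atom of mass $1-(\ln 2)/2$ at $0$ and density $1/(2+2y)$ on $(0,1]$. Let $y'$ be $y$ rounded up to a multiple of $1/n$. The Searcher walks to $O'$, goes back a distance $y'$, returns to $O'$, walks to $O$, and walks to $O'$ once more. Between consecutive nodes she chooses uniformly among the arcs she has not yet used, if there are any.

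All nodes are found by time $1$. An interior point of an arc, at distance $z$ from $O'$, is equally likely to be found on each of the first three occasions on which the Searcher is at distance $z$ from $O'$. These occur at times $1-z,\ 1+z,\ 1+2y'-z$ if $z<y'$, and at times $1-z,\ 1+2y'+z,\ 3+2y'-z$ if $z>y'$. In both cases their sum is at most
\[
3+2y-z+2(1+y)\mathbf 1[y<z]+4/n .
\]
The expectation of $2y$ is $1-\ln 2$, and that of $2(1+y)\mathbf 1[y<z]$ is $2-\ln 2+z$. So the expected search time is at most $(6-2\ln 2+4/n)/3=4c+4/(3n)$.
\end{proof}

It remains to prove that $V \ge c\bar\mu$. This will also show that $V(Q_n) \to 2-\frac23\ln 2$.

\section{The Hider's strategy}
\label{sec:hider}

We may assume that $Q$ has no node of degree $1$. Indeed, attaching a short loop to each such node does not decrease $\bar\mu$, and increases $V$ by at most the total length added, which can be arbitrarily small.

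\subsection{The Tree of Odd Cuts}

Take $\mathcal L$ from Theorem~\ref{thm:EJ}. Form a rooted tree $\mathcal T$ whose nodes are the members of $\mathcal L$ together with the set of all nodes of $Q$, which is the root. Join each $W \in \mathcal L$ to the smallest of these sets properly containing it, by an arc of length $\lambda_W$ and {\em multiplicity} $k=|\delta(W)|$. All multiplicities are odd. In a rooted tree we say that $v$ is {\em above} $u$, and write $u \prec v$, if $u \ne v$ and $u$ is on the path from the root to $v$. We use $|\cdot|$ for length in a tree, and for the product measure on pairs of its points.

Define $f:Q \to \mathcal T$ by first sending each node to the smallest set containing it. If an arc $a$ has ends $q$ and $q'$, the path from $f(q)$ to $f(q')$ consists of the arcs of those $W$ with $a \in \delta(W)$, so its length is at most $\mu(a)$. Map an initial part of $a$ isometrically onto this path and the remainder to $f(q')$. An interior point of an arc of multiplicity $k$ then has exactly $k$ preimages. Let $Z$ be the preimage of the nodes of $\mathcal T$, let $\lambda_k$ be the total length of the arcs of multiplicity $k$, and put
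\[
m_0=\mu(Z)+2\lambda_1, \qquad m=m_0+\sum_{k \ge 5}k\lambda_k, \qquad L=m_0+\sum_{k \ge 5}(k+1)\lambda_k .
\]
Since $\mu(Q)=\mu(Z)+\sum_k k\lambda_k$, we have
\begin{equation}
\bar\mu=4\lambda_3+L, \qquad L \le 6m/5. \label{eq:tour}
\end{equation}

A regular strategy $S$ projects to a closed walk $f \circ S$ on $\mathcal T$. We ignore the finitely many points of $\mathcal T$ that are nodes or turning points of this walk. Every visit to any other point $x$ is a crossing, and the crossings are alternately upward and downward. Let $t_1(x)<t_2(x)<\cdots$ be their times, and let $n(x,t)$ be the number before time $t$. If $x$ has multiplicity $k$, it is crossed an even number of times and at least $k$ times, and so at least $k+1$ times.

We will bound the payoff by adding up the delays that different parts of the search cause each other.

\begin{definition}
Let $\theta \ge 1/2$ be a bounded measurable function on the arcs of $\mathcal T$ of multiplicity at least $3$, and let $\xi$ be a finite measure on $Q$ with a density. A regular strategy $S$ has two kinds of {\em events}.
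\begin{enumerate}[(a)]
\item The $i$th crossing of a point $x$ of multiplicity $k \ge 3$ is an event at time $t_i(x)$. Its {\em weight} is $\theta(x)$ if $i \le k$, and $0$ otherwise. For each $i$, these events are measured by length.
\item Each $q \in Q$ is an event at time $T(S,q)$, of weight $1$. These events are measured by $\xi$.
\end{enumerate}
The {\em cost} of a pair of events is the weight of the later one, and $C(S)$ is the integral of the cost over all unordered pairs. (Simultaneous pairs have measure zero.)
\end{definition}

\begin{lemma}
\label{lem:events}
For each such $\theta$ there are a measure $\xi$ as above with $\xi(Q)=m_0$, and a measure $\sigma$ on $Q$, such that for every regular $S$ the total weight of the events is $\sigma(Q)$ and $T(S,\sigma) \ge C(S)$.
\end{lemma}

\begin{proof}
Begin with the measure that has density $\theta \circ f$ over the arcs of multiplicity at least $3$, density $1$ on $Z$, and density $0$ over the arcs of multiplicity $1$. For an arc $e$ of $\mathcal T$ of multiplicity $1$, let $Q_e$ be the preimage of the subtree rooted at its upper end $W$. As $|\delta(W)|=1$ and all degrees in $Q$ are at least $2$, the set $W$ spans a cycle. This cycle lies in $Q_e$ and contains no bridge, so $Q_e$ has positive measure.

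Process the arcs $e$ of multiplicity $1$, each after all those above it. At $e$, let $\pi_e$ be the restriction of the current measure to $Q_e$, normalized to have mass $1$, and add $2|e|\pi_e$ to the current measure. Let $\sigma$ be the final measure, and put $\xi=\mu|_Z+\sum_e 2|e|\pi_e$. Then $\xi(Q)=m_0$ and $\sigma(Q)$ is the total weight. Any step after $e$ either rescales the measure on $Q_e$ or leaves it unchanged, so $\sigma|_{Q_e}$ is proportional to $\pi_e$. There is still no mass over the arcs of multiplicity $1$.

Write $T(H)=T(S,H)$ and $E(H)=\{q:T(q)<T(H)\}$. Since the speed is $1$,
\[
T(H) \ge \int_{\mathcal T} n(x,T(H))\,dx+\mu(Z \cap E(H)).
\]
For $x$ in an arc $e$ of multiplicity $1$ we claim that
\[
\int n(x,T(H))\,d\sigma(H) \ge 2\int \pi_e(E(H))\,d\sigma(H).
\]
On $Q_e$ we have $n(x,T(H)) \ge 1$, while $\pi_e(E(H))$ has average $1/2$ by proportionality. For $\sigma$-almost every $H \notin Q_e$, if $\pi_e(E(H))>0$ then the Searcher has crossed $x$ in both directions before finding $H$. This proves the claim, and therefore
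\[
T(S,\sigma) \ge \int \Big(\int_{k \ge 3} n(x,T(H))\,dx+\xi(E(H))\Big)\,d\sigma(H).
\]
The bracket is the measure of the events before time $T(H)$. The measure $\sigma$ is $\xi$ plus the density $\theta \circ f$ over the arcs of multiplicity at least $3$, and the $i$th preimage of $x$ to be found is found no earlier than $t_i(x)$. So the right-hand side is at least $C(S)$.
\end{proof}

If $\lambda_3=0$, take $\theta=1$. Then $\sigma(Q)=m$ and $C(S) \ge m^2/2$, so $V \ge m/2 \ge 5\bar\mu/12>c\bar\mu$. From now on we assume $\lambda_3>0$, and scale the network so that $\lambda_3=1$.

\subsection{Cuts of Three Arcs}

The {\em core} $K$ is the rooted tree of length $1$ obtained from $\mathcal T$ by contracting all arcs of multiplicity other than $3$. Crossings of its points are {\em core events}. For $x \in K$, let $d(x)$ be its distance from the root and $w(x)$ the total length above it, so that $d(x)+w(x) \le 1$. For $0 \le t \le 1$ put $\rho(t)=2/(2-t)$, and note that
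\begin{equation}
1 \le \rho \le 2, \qquad \rho'=\rho^2/2, \qquad \rho'' \ge 1/2, \qquad \rho+t\rho'=2\rho', \qquad (1-t)\rho \le 1. \label{eq:rho}
\end{equation}
On the core we take $\theta$ to be the function
\begin{equation}
h(x)=\rho(d(x))-w(x)\rho'(d(x))=\big(2-d(x)-w(x)\big)\rho'(d(x)). \label{eq:h}
\end{equation}
A {\em branch} $B$ with {\em base} $p \in K$ is a connected component of the set of points above $p$. We write $r_B=\rho(d(p))$.

\begin{lemma}
\label{lem:h}
The function $h$ has the following properties, nodes being ignored.
\begin{enumerate}[(i)]
\item We have $\rho(d(x))^2/2 \le h(x) \le 2$, and $h-d/2$ is nondecreasing along any path from the root.
\item The average of $h$ on a branch $B$ is $r_B$; in particular $\int_K h=1$. At any time, its average on the unvisited part of $B$ is at least $r_B$.
\item For every branch $B$, we have $\int_B (r_B-h)^+ \le r_B^2|B|^2/4$.
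\end{enumerate}
\end{lemma}

\begin{proof}
The number $1-d(x)-w(x)$ is the total length of the branches leaving the path to $x$, which is nonnegative and nondecreasing. So (i) follows from (\ref{eq:rho}) and (\ref{eq:h}).

Along an arc, $h$ is minus the derivative of $\rho(d)w$. This product vanishes at leaves and is additive over the branches at a node, so $\int_B h=r_B|B|$. The unvisited part of $B$ is a disjoint union of branches $B'$ with $r_{B'} \ge r_B$. This proves (ii).

For (iii), write $r=r_B$, $\rho=\rho(d(x))$ and $w=w(x)$, where $x \in B$. Since $r \le \rho$ and $w\rho \le 1$,
\[
r-h(x)=wr^2/2-(\rho-r)\big(1-w(\rho+r)/2\big) \le wr^2/2 .
\]
Finally, $\int_B w$ is the measure of the pairs $u \prec v$ in $B$, which is at most $|B|^2/2$.
\end{proof}

Fix a regular strategy $S$. Because $h$ increases away from the root, the Searcher may be tempted to finish searching high points before coming back down. We record this in the set
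\[
X=\{(u,v) \in K^2:\ u \prec v,\ t_3(v)<t_2(u)\}.
\]
The next lemma will show that she gains nothing overall by doing so.

\begin{lemma}
\label{lem:X}
We have $\iint_X \big(h(v)-2h(u)\big)\,du\,dv \le 0$.
\end{lemma}

\begin{proof}
Let $U(v)=\{u:(u,v) \in X\}$. Fix $v$, identify the path to $v$ with $[0,d(v)]$, and put $U=U(v)$ and $g(u)=|U \cap [0,u]|$. Clearly $g(u) \le u$. Suppose $u \prec v$ and $u \notin U$. At time $t_3(v)$ the point $u$ has been crossed at least twice and an odd number of times, so $t_3(u)<t_3(v)$. Hence $U \cap [0,u] \subseteq U(u)$ and $g(u) \le |U(u)|$. Integration by parts now gives
\[
|U|\rho(d(v))-\int_U \rho=\int_0^{d(v)} g\rho' \le \int_U u\rho'(u)\,du+\int_0^{d(v)}|U(u)|\rho'(u)\,du .
\]
As $\rho+u\rho'=2\rho' \le 2h$, it follows that
\[
|U(v)|\rho(d(v))-\int_{u \prec v}|U(u)|\rho'(d(u))\,du \le 2\int_{U(v)}h .
\]
Integrate over $v \in K$. By Fubini's theorem the left-hand side becomes
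\[
\int_K |U(v)|\big(\rho(d(v))-w(v)\rho'(d(v))\big)\,dv=\iint_X h(v),
\]
and the right-hand side becomes $2\iint_X h(u)$.
\end{proof}

\begin{lemma}
\label{lem:core}
Pairs of core events contribute at least $12c$ to $C(S)$.
\end{lemma}

\begin{proof}
First let $u \prec v$. Before time $t_2(u)$, the point $v$ is crossed $0$ times, twice, or at least $4$ times. The pairs formed by a crossing of $u$ and a crossing of $v$ then have total cost at least
\[
9h(v), \qquad 5h(v)+4h(u), \qquad 3h(v)+8h(u),
\]
respectively. The third case occurs exactly when $(u,v) \in X$. Since $h(v) \ge h(u)$, Lemma~\ref{lem:X} shows that comparable points contribute at least
\begin{equation}
\iint_{u \prec v}\big(5h(v)+4h(u)\big)=\frac92\iint_{u \prec v}\big(h(u)+h(v)\big)+\frac12\int_K w^2\rho'(d). \label{eq:comp}
\end{equation}
For the equality we used $\int_{v \succ u}(h(v)-h(u))\,dv=w(u)\big(\rho(d(u))-h(u)\big)$, from Lemma~\ref{lem:h}(ii).

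Any two incomparable points lie in a unique pair of distinct branches $B,B'$ with a common base. Put $r=r_B=r_{B'}$. For each point $x$, call $[t_1(x),t_2(x)]$ and $[t_3(x),t_4(x)]$ its first and second {\em excursions}. Each contains two crossings of $x$, of total weight $2h(x)$ and $h(x)$ respectively. An excursion of $x \in B$ and one of $x' \in B'$ are disjoint, and together contribute twice the weight of the later one. The points of $B$ whose first excursion follows a given excursion of $x'$ form the unvisited part of $B$ at that time, and similarly with $B$ and $B'$ exchanged. So by Lemma~\ref{lem:h}(ii), changing the weight of every first excursion to $2r$ does not increase the total. Now bound the weight of the later excursion below by the smaller of the two weights. As $h \le 2 \le 2r$, the contribution of $B \times B'$ is at least
\[
2\iint_{B \times B'}\big(2r+h(x)+h(x')+\min\{h(x),h(x')\}\big) \ge |B||B'|\Big(10r-\frac{r^2(|B|+|B'|)}{2}\Big) \ge \frac{19}{2}r|B||B'| .
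\]
Here we used $\min\{h(x),h(x')\} \ge r-(r-h(x))^+-(r-h(x'))^+$, Lemma~\ref{lem:h}(iii), and the bound $r(|B|+|B'|) \le 1$ from (\ref{eq:rho}).

Let $D$ be the sum of $r_B|B||B'|$ over all such unordered pairs of branches. The integral of $h(x)+h(x')$ is $2D$ over unordered incomparable pairs, and $1$ over all unordered pairs. Adding (\ref{eq:comp}), the total contribution is therefore at least
\begin{equation}
\frac92+\frac12\Big(\int_K w^2\rho'(d)+D\Big). \label{eq:total}
\end{equation}

We finish by showing that the bracket is smallest when $K$ is a path. For $t+\omega \le 1$ put
\[
\Psi(t,\omega)=\int_0^\omega(\omega-s)^2\rho'(t+s)\,ds .
\]
We claim that for any union of branches with a common base at distance $t$ from the root and total length $\omega$, the part of the bracket arising inside that union is at least $\Psi(t,\omega)$. We use induction on the number of arcs. For a single branch whose lowest arc has length $\ell$, the step is the identity
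\[
\Psi(t,\omega)=\int_0^\ell(\omega-s)^2\rho'(t+s)\,ds+\Psi(t+\ell,\omega-\ell).
\]
If there are several branches, split them into two groups of lengths $\omega_1,\omega_2$. Pairs from different groups add $\rho(t)\omega_1\omega_2$ to $D$. Also
\[
\Psi_{\omega\omega}(t,\omega)=2\big(\rho(t+\omega)-\rho(t)\big)=\omega\rho(t)\rho(t+\omega) \le 2\omega\rho(t),
\]
so that
\[
\Psi(t,\omega_1+\omega_2)-\Psi(t,\omega_1)-\Psi(t,\omega_2) \le \int_0^{\omega_1}\!\!\int_0^{\omega_2}2(s_1+s_2)\rho(t)\,ds_2\,ds_1 \le \rho(t)\omega_1\omega_2 .
\]
This proves the claim. Since $\Psi(0,1)=3-4\ln 2$, expression (\ref{eq:total}) is at least $6-2\ln 2=12c$.
\end{proof}

\subsection{The Rest of the Network}

An arc of $\mathcal T$ of multiplicity at least $5$ is contracted to a point $p$ of $K$. On this arc we take
\begin{equation}
\theta=6/5 \ \text{ if } d(p) \ge 1/2, \qquad \theta=1 \ \text{ if } d(p)<1/2 . \label{eq:theta}
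\end{equation}
We now estimate the cost of pairs with exactly one core event. Put
\[
R(t)=\int_K h(x)\big(3-n(x,t)\big)^+dx, \qquad N(t)=\int_K n(x,t)\,dx .
\]
These are the weight of the core events after time $t$ and the measure of those before it. So an event outside the core, at time $t$ and of weight $\theta$, contributes $R(t)+\theta N(t)$ when paired with all core events. Our estimates will have an error proportional to $|X|-\varepsilon$, where
\[
\varepsilon=6c-9/4=3/4-\ln 2=0.056852\ldots.
\]

We first collect some facts used in both estimates. Suppose the Searcher's position projects to $p \in K$. Write $d=d(p)$ and $z=1-d$, and identify the path to $p$ with $[0,d]$. The rest of $K$ consists of disjoint {\em side branches} $B$ with bases on this path, of total length $z$. The count $n(\cdot,t)$ is odd on the path and even on the side branches. For $y \in [0,1]$ we always write $Y=\rho(y)$. By (\ref{eq:h}), if $y \le d$ then
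\begin{equation}
\int_0^y h=Y-1+\sum_B |B|(Y-r_B)^+ . \label{eq:path}
\end{equation}
If $\theta \ge 1$, the contribution of a side branch $B$ to $R(t)+\theta N(t)$ is at least
\begin{equation}
|B|\big(r_B+2\min\{\theta,r_B\}\big). \label{eq:side}
\end{equation}
Indeed, the integrand is $3h$ on the unvisited part and at least $h+2\theta$ elsewhere, as $h \le 2\theta$, and Lemma~\ref{lem:h}(ii) applies.

Next, let $I \subseteq [0,d]$ be an interval and let $0 \le \gamma \le A/2$. Among subsets $U \subseteq I$ of a given length,
\begin{equation}
A\int_U h+\gamma\,\big|\{(u,v):u \in U,\ v \in I \setminus U,\ u<v\}\big| \label{eq:sort}
\end{equation}
is minimized by an initial segment of $I$. This is because (\ref{eq:sort}) differs by a constant from $\int_U(Ah(u)-\gamma u)\,du$, whose integrand is nondecreasing by Lemma~\ref{lem:h}(i).

Finally, $y=2-2/Y$ gives, for every $s>0$,
\begin{equation}
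2(Y-1)=yY, \qquad (1-y)Y=2-Y, \qquad (1-y)(Y-s)=2+s-Y-\frac{2s}{Y} \le (\sqrt2-\sqrt s)^2 . \label{eq:Y}
\end{equation}
For $s=1$, $1.2$ and $1.5$, the last bound is less than $0.1716$, $0.102$ and $0.036$, respectively.

\begin{lemma}
\label{lem:one}
Suppose that at time $t$ the Searcher's position projects to $p$. If $\theta=1$, or if $\theta=6/5$ and $d(p) \ge 1/2$, then
\[
R(t)+\theta N(t) \ge c(3+4\theta)-\tfrac38(|X|-\varepsilon).
\]
\end{lemma}

\begin{proof}
Let $U$ be the set of points of $[0,d]$ crossed exactly once by time $t$, and let $y=|U|$. The path contributes at least $2\int_U h+\theta(3d-2y)$. If $u<v$ are on the path with $u \in U$ and $v \notin U$, then $(u,v) \in X$. For $r \ge 1$ put
\[
a(r)=r+2\min\{\theta,r\}+2(Y-r)^+ .
\]
Then $a(r) \ge 2Y+1$ if $r \le \theta$, and $a(r) \ge Y+2\theta$ if $r \ge \theta$. By (\ref{eq:path}), (\ref{eq:side}) and (\ref{eq:sort}), the quantity $R(t)+\theta N(t)+\frac38|X|$ is at least
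\[
\Phi_0=\theta(3d-2y)+2(Y-1)+\tfrac38y(d-y)+z\min\{2Y+1,\,Y+2\theta\}.
\]
We must show that $\Phi_0 \ge c(3+4\theta)+\frac38\varepsilon$. This target is less than $2.713$ for $\theta=1$, and less than $3.021$ for $\theta=6/5$.

If $\theta=1$, then
\[
\Phi_0=3-y(1-y)\big(Y-\tfrac38\big)+z\big(Y-1-\tfrac38y\big).
\]
The last term is nonnegative since $Y-1 \ge y/2$. Also $Y-\frac38 \le \frac{13}{16}Y$ and $y(1-y)Y=2(1-y)(Y-1)<0.3432$. Hence $\Phi_0>2.72$.

Now let $\theta=6/5$. For fixed $y$, and with $d=1-z$, the function $\Phi_0$ is affine in $z \in [0,\min\{1/2,1-y\}]$, so we need only check the endpoints.
\begin{itemize}
\item At $z=0$ we have $\Phi_0=1.6+2Y-2.025y-0.375y^2$, which is convex in $y$ because $\rho'' \ge 1/2$. At $y=3/4$ its value exceeds $3.07$ and its derivative is $-0.0275$. So $\Phi_0>3.04$ on $[0,1]$.
\item At $z=1/2$, with $y \le 1/2$, we have $Y \le 4/3$ and $\Phi_0 \ge 0.3-2.4y+3Y=3Y+4.8/Y-4.5 \ge 2\sqrt{14.4}-4.5>3.08$.
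\item At $z=1-y \le 1/2$, we have $\Phi_0=3.2-\max\{0.2z,\,z(Y-1.2)\}>3.09$ by (\ref{eq:Y}). \qedhere
\end{itemize}
\end{proof}

A point of multiplicity $k$ is counted $k+1$ times in $\bar\mu$ but has only $k$ crossings of positive weight. The next lemma makes up the difference by treating five of these together with crossing number $k+1$.

\begin{lemma}
\label{lem:five}
Let $x \in \mathcal T$ have multiplicity $k \ge 5$, let $\theta=\theta(x)$ be given by (\ref{eq:theta}), and write $t_i=t_i(x)$. Put $\gamma=3/2$ if $\theta=6/5$, and $\gamma=0$ if $\theta=1$. Then
\begin{equation}
\sum_{i \in \{1,2,3,4,k\}}\big(R(t_i)+\theta N(t_i)\big)+R(t_{k+1}) \ge c(18+20\theta)-\gamma(|X|-\varepsilon). \label{eq:five}
\end{equation}
\end{lemma}

\begin{proof}
Let $p$ be the image of $x$ in $K$. Between times $t_k$ and $t_{k+1}$ the Searcher is above $x$ in $\mathcal T$, so the counts $n$ change only at points above $x$. We estimate separately what the path $[0,d]$ and the side branches contribute to the left-hand side of (\ref{eq:five}).

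{\em The path.} Choose $j \in \{1,2,3,4\}$ to minimize the contribution of the path to $R(t_j)+\theta N(t_j)$, and use this as a lower bound for each of the first four terms. Divide the points $u$ of the path into four classes, of lengths $\ell_1,\dots,\ell_4$, as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
class & $n(u,t_j)$ & crossed between $t_j$ and $t_k$ & contribution at least \\ \hline
1 & $1$ & no & $5\theta+12h(u)$ \\
2 & $1$ & yes & $7\theta+8h(u)$ \\
3 & $\ge 3$ & no & $15\theta$ \\
4 & $\ge 3$ & yes & $17\theta$
\end{tabular}
\end{center}
Classes 1 and 3 together form an initial segment of the path. A pair $u<v$ belongs to $X$ if $u$ is in class 1 and $v$ is not, or if $u$ is in class 2 and $v$ is in class 4. Applying (\ref{eq:sort}) to that initial segment and to its complement, we obtain a lower bound by arranging the classes in the order $1,3,2,4$. Thus the contribution of the path plus $\gamma|X|$ is at least
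\[
\theta(5\ell_1+7\ell_2+15\ell_3+17\ell_4)+12\int_0^{\ell_1}h+8\int_{\ell_1+\ell_3}^{d-\ell_4}h+\gamma\big(\ell_1(d-\ell_1)+\ell_2\ell_4\big).
\]
With $\ell_1$, $\ell_4$ and $\ell_2+\ell_3$ fixed, this is concave in $\ell_3$, because $h$ is nondecreasing. So we may assume that $\ell_2=0$ or $\ell_3=0$. Put $y=\ell_1+\ell_2$. If $\ell_2=0$, the expression is at least
\begin{equation}
\theta(15d-10y)+12\int_0^y h+\gamma y(d-y). \label{eq:case1}
\end{equation}
If $\ell_3=0$, it equals
\begin{equation}
\theta(17d-10y)+8\int_0^y h+\gamma y(d-y)+\Delta, \quad \text{where } \Delta=\int_0^{\ell_1}(4h-2\theta)+\gamma\ell_1\ell_2 . \label{eq:case2}
\end{equation}
Lemma~\ref{lem:h}(i) gives $h(u) \ge (1+u)/2$, so $\Delta \ge \ell_1(2-2\theta+\ell_1+\gamma\ell_2)$. This is nonnegative if $\theta=1$, and at least $\ell_1(y-0.4)$ if $\theta=6/5$. Hence $\Delta \ge 0$ unless $\theta=6/5$ and $y<0.4$, in which case $\Delta \ge -0.04$.

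{\em The side branches.} In $\mathcal T$, a side branch $B$ is either entirely above $x$ or has no point above $x$. Write $r=r_B$. We claim that $B$ contributes at least $|B|(4r+8\min\{\theta,r\}+\eta)$, where
\[
\eta=3r \ \text{ if $B$ is above $x$}, \qquad \eta=2\theta+\frac{2}{|B|}\int_B\min\{h,\theta\} \ \text{ otherwise}.
\]
If $B$ is above $x$, it is unvisited at time $t_1$, which gives $3r|B|$, and we use (\ref{eq:side}) at times $t_2,t_3,t_4,t_k$. Otherwise we use (\ref{eq:side}) at times $t_1,\dots,t_4$, and the remaining integrand is $2h(3-n)^++\theta n$ with $n=n(\cdot,t_k)$. This is at least $2\theta+2\min\{h,\theta\}$ where $n \ge 2$. Where $n=0$ it equals $2h+4h$, and the average of $4h$ there is at least $4r \ge 2\theta$. This proves the claim.

Next we show that $4a(r)+\eta \ge b$, where $a(r)$ is as in the proof of Lemma~\ref{lem:one} and
\[
b=6Y+9 \ \text{ if } \theta=1, \qquad b=\min\{8Y+8.15,\ 7Y+9.6,\ 4Y+14.4\} \ \text{ if } \theta=6/5 .
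\]
Recall that $h \ge r^2/2$ on $B$. If $\theta=1$, then $r \le 4/3$, so $\eta \ge \min\{3r,2+r^2\} \ge 1+2r$ and $4a(r)+\eta \ge 6r+9+8(Y-r)^+ \ge b$. If $\theta=6/5 \le r$, then $\eta \ge \min\{3r,\,2.4+r^2,\,4.8\}=\min\{3r,4.8\}$ and $4a(r)=4r+9.6+8(Y-r)^+$, so $4a(r)+\eta \ge \min\{7Y+9.6,\,4Y+14.4\}$. If $r<\theta=6/5$, then $B$ is not above $x$, since such branches have $r=\rho(d) \ge 4/3$. As $|B| \le 1/2$, Lemma~\ref{lem:h}(iii) gives $\eta \ge 2.4+2r-r^2/4 \ge 4.15$, while $4a(r) \ge 8Y+4$.

Substitute (\ref{eq:path}) into (\ref{eq:case1}) and (\ref{eq:case2}), and add the side branches. We find that the left-hand side of (\ref{eq:five}) plus $\gamma|X|$ is at least $\Phi_1$ or at least $\Phi_2+\Delta$, for some $y \in [0,d]$, where
\begin{align*}
\Phi_1&=\theta(15d-10y)+12(Y-1)+\gamma y(d-y)+zb,\\
\Phi_2&=\theta(17d-10y)+8(Y-1)+\gamma y(d-y)+zb .
\end{align*}
It remains to compare these with the target $c(18+20\theta)+\gamma\varepsilon$.

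{\em The case $\theta=1$.} The target is $38c<14.62$, and $1/2 \le z \le 1-y$, so $Y \le 4/3$. We have
\[
\Phi_1=3-10y+12Y+z(6Y-6) \ge 15Y-10y=15Y+20/Y-20 \ge 2\sqrt{300}-20>14.64 .
\]
In $\Phi_2$ the coefficient of $z$ is $6Y-8 \le 0$. Taking $z=1-y$ and using (\ref{eq:Y}) gives $\Phi_2 \ge 15-2(1-y)(Y-1)>14.65$.

{\em The case $\theta=6/5$.} The target is $42c+\frac32\varepsilon<16.234$. So it suffices to show that $\Phi_1,\Phi_2 \ge 16.234$, and that $\Phi_2 \ge 16.274$ when $y<0.4$. Both functions are affine in $z \in [0,\min\{1/2,1-y\}]$. At the endpoint $z=1-y \le 1/2$, (\ref{eq:Y}) gives
\[
\Phi_2=16.4-\max\{z/4,\ z(Y-1.2),\ 4z(Y-1.5)\}>16.25, \qquad \Phi_1-\Phi_2=y(2Y-2.4) \ge 0 .
\]
At the endpoint $z=1/2$ we have $y \le 1/2$ and $b=8Y+8.15$. The functions at $z=0$ and $z=1/2$ are listed below, each with its value and derivative at one point $y_0$. All four are convex in $y$, since $\rho'' \ge 1/2$.
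\begin{center}
\begin{tabular}{l|l|c|l|l}
 & function of $y$ & $y_0$ & value & derivative \\ \hline
$\Phi_1$, $z=0$ & $6+12Y-10.5y-1.5y^2$ & $0.6$ & $16.302\ldots$ & $-0.055\ldots$ \\
$\Phi_2$, $z=0$ & $12.4+8Y-10.5y-1.5y^2$ & $0.9$ & $16.280\ldots$ & $\phantom{-}0.023\ldots$ \\
$\Phi_1$, $z=1/2$ & $1.075+16Y-11.25y-1.5y^2$ & $0.4$ & $16.335$ & $\phantom{-}0.05$ \\
$\Phi_2$, $z=1/2$ & $6.275+12Y-11.25y-1.5y^2$ & $0.5$ & $16.275$ & $-2.083\ldots$
\end{tabular}
\end{center}
The tangent lines show that the first three exceed $16.24$ on $[0,1]$, and that the fourth is at least $16.275$ on $[0,1/2]$. Lastly, for $y<0.4$ the bound $Y \ge 1+y/2$ shows that the second is at least $20.4-6.5y-1.5y^2>17$.
\end{proof}

\subsection{Mixing Two Strategies}

We can now complete the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma$ be the measure of Lemma~\ref{lem:events} for the function $\theta$ given by (\ref{eq:h}) and (\ref{eq:theta}). Outside the core, let $m_1$ and $m_2$ be the measures of the events of weight $1$ and $6/5$. Then $m_1+m_2=m$, and the total weight of these events is $M=m_1+1.2m_2$. By Lemma~\ref{lem:h}(ii) and (\ref{eq:tour}),
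\[
\sigma(Q)=3+M, \qquad \bar\mu=4+L .
\]
Let $S$ be regular. We split $C(S)$ into three parts.

Pairs of core events contribute at least $12c$, by Lemma~\ref{lem:core}.

Next consider pairs with exactly one core event. For a point of multiplicity $k \ge 5$, apply Lemma~\ref{lem:five}, and apply Lemma~\ref{lem:one} to each of the $k-5$ crossings numbered $5,\dots,k-1$. The main terms add up to
\[
c(18+20\theta)+(k-5)c(3+4\theta)=c\big(3(k+1)+4k\theta\big).
\]
For the events measured by $\xi$, apply Lemma~\ref{lem:one} with $\theta=1$. After integrating, we see that these pairs contribute at least $c(3L+4M)-\Lambda(|X|-\varepsilon)$, where $\Lambda \ge 0$ is the integral of the coefficients $3/8$ and $\gamma$ in the two lemmas. Note that $\Lambda$ does not depend on $S$.

Pairs with no core event contribute at least
\[
0.5m_1^2+m_1m_2+0.6m_2^2 \ge 1.2c\,(m_1+m_2)(m_1+1.2m_2) \ge cLM .
\]
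The first inequality holds because the difference is at least $0.03m_1^2-0.02m_1m_2+0.04m_2^2 \ge 0$, and the second follows from (\ref{eq:tour}). Adding the three parts gives
\begin{equation}
T(S,\sigma) \ge c\bar\mu\,\sigma(Q)-\Lambda(|X|-\varepsilon). \label{eq:first}
\end{equation}

Now let $\sigma'$ be the measure of Lemma~\ref{lem:events} for the constant function $\theta=1$. The events of weight $1$ have measure $\sigma'(Q)=3+m$, and pairs of them contribute $(3+m)^2/2$. In addition, if $(u,v) \in X$, then the fourth crossing of $v$, which has weight $0$, precedes the second and third crossings of $u$. These pairs contribute a further $2|X|$. On the other hand,
\[
c\bar\mu\,\sigma'(Q) \le c(4+1.2m)(3+m)=12c+7.6cm+1.2cm^2 \le 12c+3m+m^2/2=(3+m)^2/2+2\varepsilon .
\]
Therefore
\begin{equation}
T(S,\sigma') \ge c\bar\mu\,\sigma'(Q)+2(|X|-\varepsilon). \label{eq:second}
\end{equation}

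The measure $\sigma^*=\sigma+(\Lambda/2)\sigma'$ does not depend on $S$, and by (\ref{eq:first}) and (\ref{eq:second}) it satisfies $T(S,\sigma^*) \ge c\bar\mu\,\sigma^*(Q)$ for every regular $S$. Lemma~\ref{lem:regular} gives $V \ge c\bar\mu$, and so
\[
\frac{T_{RCPT}}{V} \le \frac{\bar\mu/2}{c\bar\mu}=\frac{3}{3-\ln 2}.
\]
By Proposition~\ref{prop:chain}, neither constant can be improved.
\end{proof}

\section{Conclusion}

We have shown that the value of Gal's game always satisfies
\[
\frac{3-\ln 2}{6}\,\bar\mu \le V \le \frac12\,\bar\mu .
\]
The upper bound is attained by the weakly Eulerian networks, and the lower bound is approached by chains of three arc networks. The worst case approximation ratio of the RCPT is exactly $3/(3-\ln 2)$.

Any better guarantee on general networks must therefore come from a different search strategy, and we have not determined how well an arbitrary polynomial time strategy can do. Proposition~\ref{prop:chain} suggests that the Searcher should depart from the RCPT when the tree of odd cuts contains a long path of multiplicity $3$. It would also be interesting to know whether this tree yields sharp bounds for the find-and-fetch game considered in \cite{Lidbetter}.

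\begin{thebibliography}{99}

\bibitem{Alpern11} S. Alpern. A new approach to Gal's theory of search games on weakly Eulerian networks. {\em Dynamic Games and Applications} 1 (2011), 209--219.

\bibitem{Alpern17} S. Alpern. Hide-and-seek games on a network, using combinatorial search paths. {\em Operations Research} 65 (2017), 1207--1214.

\bibitem{AG} S. Alpern and S. Gal. {\em The Theory of Search Games and Rendezvous}. Kluwer, 2003.

\bibitem{AL} S. Alpern and T. Lidbetter. Approximate solutions for expanding search games on general networks. {\em Annals of Operations Research} 275 (2019), 259--279. arXiv:1608.05390.

\bibitem{BJJ} J.-C. Bermond, B. Jackson and F. Jaeger. Shortest coverings of graphs with cycles. {\em Journal of Combinatorial Theory, Series B} 35 (1983), 297--308.

\bibitem{EJ} J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. {\em Mathematical Programming} 5 (1973), 88--124.

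\bibitem{vES} M. van Ee and R. Sitters. The Chinese deliveryman problem. {\em 4OR} 18 (2020), 341--356.

\bibitem{Gal79} S. Gal. Search games with mobile and immobile hider. {\em SIAM Journal on Control and Optimization} 17 (1979), 99--122.

\bibitem{Gal00} S. Gal. On the optimality of a simple strategy for searching graphs. {\em International Journal of Game Theory} 29 (2001), 533--542.

\bibitem{GS} T. Garrec and M. Scarsini. Search for an immobile hider on a stochastic network. {\em European Journal of Operational Research} 283 (2020), 783--794. arXiv:1904.12852.

\bibitem{Isaacs} R. Isaacs. {\em Differential Games}. Wiley, 1965.

\bibitem{Lidbetter} T. Lidbetter. On the approximation ratio of the Random Chinese Postman Tour for network search. {\em European Journal of Operational Research} 263 (2017), 782--788. arXiv:1512.07215.

\bibitem{Pavlovic} L. Pavlovi\'c. Search game on an odd number of arcs with immobile hider. {\em Yugoslav Journal of Operations Research} 3 (1993), 11--19.

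\bibitem{RP} J. H. Reijnierse and J. A. M. Potters. Search games with immobile hider. {\em International Journal of Game Theory} 21 (1993), 385--394.

\bibitem{Schrijver} A. Schrijver. {\em Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\end{thebibliography}

\end{document}
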